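# MULTIWAVELETS AND THE LOCALIZED DIAGONALIZATION OF ELLIPTIC OPERATORS

Claude

*Autonomous unpublished manuscript*

SUMMARY. A vaguelette–vaguelette decomposition of a differential operator is a pair of biorthogonal wavelet bases such that the operator maps one onto the other. We study complex-valued dyadic decompositions of scalar homogeneous elliptic operators with constant real coefficients on $\mathbb R^d$, $d\ge2$. The least multiplicity that permits a prescribed exponential decay is found exactly. It is the largest number of lattice points on certain translates of the complex characteristic cone. No multiplicity permits a decay exponent larger than that of $\exp(-c|x|^{d/(d-1)})$. This decay is attained under a Diophantine condition, which holds for all such operators in the plane and for almost all second order ones in any dimension. For the Laplacian and integer translations, the critical exponential rate of uniwavelets is $\pi$, planar biwavelets attain Gaussian decay, and for $d\ge3$ no multiplicity permits superexponential decay. An application to denoising fields of point sources is given.

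AMS *subject classification.* Primary 42C40; secondary 35J30, 62G05.

*Key words and phrases.* Biwavelets, block shrinkage, inverse problem, Laplacian, lattice points, lifting, vaguelette.

## 1. Introduction

Efromovich (2001) asked whether multiwavelets repay the effort of using them. One of his arguments in their favor was the recovery of a derivative. Differentiation maps a cristina biwavelet basis onto another one, so a single array of denoised coefficients describes both a signal and its derivative. He called this a vaguelette–vaguelette decomposition. It serves as a singular value decomposition whose elements are localized in space.

On the line this property does not separate multiwavelets from uniwavelets, because Lemarié-Rieusset (1992) obtained it for compactly supported biorthogonal uniwavelets. In several variables the corresponding task is to recover a source $Af$ from a noisy field $f$, where $A$ is an elliptic operator such as the Laplacian. How well localized can a decomposition of $A$ be? Does multiplicity help, and how much of it is needed?

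This article answers these questions for scalar homogeneous elliptic operators with constant real coefficients and for dyadic bases, which are allowed to be complex-valued. The answer is arithmetic. Table 1 shows what it gives for the Laplacian.

Table 1. Decay of vaguelette–vaguelette decompositions of the Laplacian.

| Dimension and translations | Multiplicity | Attainable | Not attainable |
|---|---|---|---|
| $d\ge2$, $\mathbb Z^d$ | 1 | all exponential rates below $\pi$ | any rate above $\pi$ |
| $d=2$, $\mathbb Z^2$ | 2 | $\exp(-c\lvert x\rvert^2)$ | a larger exponent |
| $d\ge3$, $\mathbb Z^d$ | any fixed | exponential decay | superexponential decay |
| $d\ge3$, almost any lattice | $d$ | $\exp(-c\lvert x\rvert^{d/(d-1)})$ | a larger exponent |

Thus in the plane a second scaling function changes the type of decay from exponential to Gaussian.

The reason is as follows. In a decomposition of $A$, solutions of $Au=0$ have zero wavelet coefficients, so the scaling functions must reproduce them. Faster decay forces the reproduction of faster growing solutions $e^{i\zeta\cdot x}$. Solutions whose frequencies differ by an element of $2\pi\mathbb Z^d$ are aliases, and each alias needs its own scaling function. The main work is to show that this is the only obstruction to a given exponential rate.

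Section 2 gives definitions and reviews earlier work. Section 3 states the main theorems, and Section 4 evaluates them for particular operators. Section 5 treats denoising. Proofs are in the Appendix.

## 2. Review of Known Decompositions

Throughout, $d\ge2$ and $A$ is a scalar homogeneous elliptic operator of order $\kappa>0$ with constant real coefficients. Its symbol is defined by $Ae^{i\zeta\cdot x}=a(\zeta)e^{i\zeta\cdot x}$, $\zeta\in\mathbb C^d$, where the dot product is bilinear. The order is even, and we choose the sign so that $a>0$ on $\mathbb R^d\setminus\{0\}$. The letters $C$ and $c$ denote generic positive constants.

Put $\psi_{jk}(x)=2^{jd/2}\psi(2^jx-k)$ for $j\in\mathbb Z$, $k\in\mathbb Z^d$. Continuous complex-valued functions $\psi^l,\tilde\psi^l$, $1\le l\le L$, form a *wavelet pair* if $\{\psi^l_{jk}\}$ and $\{\tilde\psi^l_{jk}\}$ are biorthogonal Riesz bases of $L_2(\mathbb R^d)$. The *multiplicity* is $r=L/(2^d-1)$. For a multiresolution analysis this is the number of scaling functions, so $r=1$ corresponds to uniwavelets and $r=2$ to biwavelets.

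A *vaguelette–vaguelette decomposition* of $A$, or simply a decomposition, consists of two wavelet pairs $(\psi^l,\tilde\psi^l)$ and $(\eta^l,\tilde\eta^l)$ such that, as distributions,
$$A\psi^l=\eta^l,\qquad A\tilde\eta^l=\tilde\psi^l.\tag{2.1}$$
It has *rate* $\gamma\in(0,\infty]$ if all $4L$ generators are $O(e^{-\beta|x|})$ for every $\beta<\gamma$. Rate $\infty$ is called superexponential decay. For $f$ in the Sobolev space $H^\kappa$,
$$f=\sum\theta^l_{jk}\psi^l_{jk},\qquad Af=\sum2^{j\kappa}\theta^l_{jk}\eta^l_{jk},\qquad \theta^l_{jk}=\langle f,\tilde\psi^l_{jk}\rangle=2^{-j\kappa}\langle Af,\tilde\eta^l_{jk}\rangle.\tag{2.2}$$

The difficulty is to localize all four families. The methods of Donoho (1995) and Abramovich and Silverman (1998) start from an ordinary wavelet basis. Three families can then have compact support, but $A^{-1}\tilde\psi^l$ in general has power tails.

Compactly supported bases related by differentiation are known on the line and for the divergence and curl; see Lemarié-Rieusset (1992), Lakey, Massopust and Pereyra (1998) and Urban (2001). Compact support is impossible if a basis and its dual are both to be divergence-free (Lemarié-Rieusset 1994, Lakey and Pereyra 2003), whereas exponential decay is possible (Battle and Federbush 1993). In the plane, stream functions turn that problem into ours for the Laplacian.

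Other bases adapted to elliptic operators come from polyharmonic and related splines; see Madych and Nelson (1990), Micchelli, Rabut and Utreras (1991) and Khalidov, Unser and Ward (2013). Målqvist and Peterseim (2014) and Owhadi (2017) proved exponential localization of adapted bases for operators with rough coefficients. In that setting Hauck and Peterseim (2023) proposed the exponent $d/(d-1)$ for the localization error, on the basis of experiments and a spectral conjecture. Their problem differs from ours and is not settled here.

To my knowledge, no earlier work determines the attainable rates for (2.1) or constructs a superexponentially decaying decomposition of the Laplacian.

## 3. Multiplicity and Localization

Define the alias count
$$N(\gamma)=\sup_{|\operatorname{Im}\zeta|<\gamma}\#\{k\in\mathbb Z^d:\ a(\zeta+2\pi k)=0\}.\tag{3.1}$$
Ellipticity gives $|\operatorname{Re}\zeta|\le C|\operatorname{Im}\zeta|$ on the cone $a=0$. Hence $1\le N(\gamma)<\infty$ for finite $\gamma$.

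Call a decomposition *$s$-regular* if it has the following properties. Its generators belong to $C^s$ and their moments up to order $s$ vanish. The pair $(\psi^l,\tilde\psi^l)$ comes from a biorthogonal multiresolution analysis with $r$ scaling functions and $r$ dual ones, also in $C^s$. All these functions and their derivatives up to order $s$ have the stated decay.

THEOREM 1. *Let $A$ be as in Section 2 and $0<\gamma\le\infty$.*

*(a) The multiplicity of any decomposition of rate $\gamma$ is an integer $r\ge N(\gamma)$.*

*(b) For every integer $r\ge N(\gamma)$ and every $s$, there is an $s$-regular decomposition of rate $\gamma$ and multiplicity $r$.*

Part (a) assumes no multiresolution analysis, and part (b) shows that smoothness costs no extra multiplicity.

If $N(\infty)$ is finite, one can ask how fast the superexponential decay can be. For this we use a quantitative form of the inequality $N(\infty)\le r$.

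ASSUMPTION $\mathrm D_r$. There is $B>0$ such that, for every $\zeta\in\mathbb C^d$, at most $r$ points $k\in\mathbb Z^d$ satisfy
$$|a(\zeta+2\pi k)|<(2+|\operatorname{Im}\zeta|)^{-B}.$$

THEOREM 2. *Let $A$ be as in Section 2.*

*(a) If the generators of a decomposition of multiplicity $r$ are $O(\exp(-b|x|^{d/(d-1)}))$, then $b\le C_Ar^{1/(d-1)}$, where $C_A$ depends only on $A$. In particular, no decomposition has a larger decay exponent.*

*(b) Under Assumption $\mathrm D_r$, for every $s$ there is an $s$-regular decomposition of multiplicity $r$ with decay $O(\exp(-b|x|^{d/(d-1)}))$ for some $b>0$.*

The filters constructed in part (b) have the same type of decay. Only $O(\ln^{d-1}(1/\epsilon))$ of their coefficients exceed $\epsilon$, compared with the bound $O(\ln^{d}(1/\epsilon))$ that exponential decay provides.

## 4. The Laplacian and Other Examples

The equation $\zeta\cdot\zeta=0$ says that $\operatorname{Re}\zeta$ is orthogonal to $\operatorname{Im}\zeta$ and has the same length. So for the Laplacian, (3.1) counts lattice points on spheres that lie in hyperplanes.

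COROLLARY 1. *Let $A=(-\Delta)^m$. The least multiplicity of a decomposition of rate $\gamma<\infty$ is the largest number of points of $\mathbb Z^d$ on a $(d-2)$-dimensional sphere of radius less than $\gamma/(2\pi)$. A uniwavelet decomposition of rate $\gamma$ exists if and only if $\gamma\le\pi$. For $d\ge3$, no decomposition has rate $\infty$.*

COROLLARY 2. *Let $d=2$ and let $a$ have $q$ nonproportional complex linear factors. Then $\mathrm D_q$ holds, so there are arbitrarily regular decompositions of multiplicity $q$ with Gaussian decay. For $(-\Delta)^m$, biwavelets suffice.*

COROLLARY 3. *Let $a(\zeta)=\zeta\cdot\Sigma\zeta$. For almost every positive definite $\Sigma$ there are arbitrarily regular decompositions of multiplicity $d$ with decay $O(\exp(-b|x|^{d/(d-1)}))$, $b>0$. For every positive definite $\Sigma$, rate $\infty$ requires multiplicity at least $d$.*

After a linear change of variables, Corollary 3 applies to the Laplacian itself with translations along almost any lattice. For $d\ge3$ the cubic lattice is one of the exceptions.

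## 5. Asymptotic Properties of a Blockwise Estimator

On the line, a piecewise polynomial is a function with a derivative concentrated on finitely many points. A multivariate analogue is a field generated by finitely many point sources. By (2.2), its coefficients decay away from the sources as fast as $\tilde\eta^l$ does.

Suppose that we observe $dY=f\,dx+n^{-1/2}dW$ on the torus $\mathbb R^d/\mathbb Z^d$, where $W$ is Gaussian white noise and $n\ge2$. Periodize a decomposition from Theorem 2(b) with $s>\kappa$. Keep the empirical scaling coefficients of level $0$, and discard the levels above $J=\lceil\log_2n\rceil$.

Split each level $0\le j\le J$ into blocks of $L_n=\lceil\ln n\rceil$ coefficients, with at most one shorter block. Let $\tilde\theta_T$ be the vector of empirical coefficients in a block $T$, and let $V_T$ be the sum of their variances. Use the weights of Efromovich and Pinsker (1984),
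$$\hat\theta_T=\big(1-V_T/|\tilde\theta_T|^2\big)\,I\big(|\tilde\theta_T|^2>c_*L_n/n\big)\,\tilde\theta_T,\tag{5.1}$$
where $c_*$ is a sufficiently large constant determined by the decomposition. Denote the resulting estimate by $\hat f$.

THEOREM 3. *Let Assumption $\mathrm D_r$ hold, $\kappa>d/2$ and $0<\alpha<s$. Suppose that $f=f_1+f_2$, where $f_1$ is in the unit ball of the Besov space $B^\alpha_{2,\infty}$ and $Af_2$ is a measure of total variation at most one supported on at most $m$ points. Then*
$$E\|\hat f-f\|_2^2\le C\big(n^{-2\alpha/(2\alpha+d)}+m\,n^{-1}\ln^{d+1}n\big).$$
*If $f_2=0$ and $\alpha>\kappa$, then also $E\|A\hat f-Af\|_2^2\le Cn^{-2(\alpha-\kappa)/(2\alpha+d)}$.*

The estimator uses neither $\alpha$, nor $m$, nor the locations of the sources. It has the usual minimax rates for smooth fields and pays a nearly parametric price for each source. Given Theorem 2, the proof is the familiar block argument of Hall, Kerkyacharian and Picard (1999) and Cai (1999).

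## Conclusion

For the operators considered, the multiplicity needed for a given exponential localization is exactly the alias count (3.1). This identifies a task that multiwavelets can perform and uniwavelets cannot. The simplest example is the diagonalization of the planar Laplacian with Gaussian decay.

The results are existence theorems. The bases constructed are complex-valued, their filters are infinite, and their Riesz constants have not been estimated. Numerical design remains to be done, as does the determination of the best constant $b$ in Theorem 2.

## Appendix

Write $\hat f(\zeta)=\int f(x)e^{-i\zeta\cdot x}dx$ and $f^\sharp(\zeta)=\int\overline{f(x)}e^{i\zeta\cdot x}dx$, except in the proof of Theorem 3, where a hat denotes an estimate. A function of $\zeta$ is called periodic if it is $2\pi\mathbb Z^d$-periodic. The variable $\xi$ is real, and $\mathbf e=(1,0,\dots,0)\in\mathbb R^d$.

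PROOF OF THEOREM 1(a). We combine the Floquet transform (see Kuchment 1993) with a dimension count of the kind used by Auscher (1995). For every $\beta<\gamma$, the kernel
$$Q_j(x,y)=\sum_{l,k}\psi^l_{jk}(x)\overline{\tilde\psi^l_{jk}(y)}$$
is bounded by $C2^{jd}\exp(-\beta2^j|x-y|)$. Thus the projection $P=\sum_{j<0}Q_j$ has a bounded continuous kernel. Since $P=I-\sum_{j\ge0}Q_j$, this kernel equals $-\sum_{j\ge0}Q_j(x,y)$ off the diagonal. Hence
$$P(x+k,y+k)=P(x,y),\qquad |P(x,y)|\le Ce^{-\beta|x-y|}.\tag{A.1}$$

For $|\operatorname{Im}\zeta|<\gamma$, let $\mathcal H_\zeta$ be the space of locally square integrable $u$ with $u(x+k)=e^{i\zeta\cdot k}u(x)$. Identify it with $L_2([0,1]^d)$. On this space $P$ acts by the continuous kernel
$$P_\zeta(x,y)=\sum_kP(x,y+k)e^{i\zeta\cdot k}.$$
The operator $P_\zeta$ is a compact idempotent that depends holomorphically on $\zeta$. Its rank $r'$ is therefore finite and constant.

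Averaging the trace over real $\zeta$ gives $r'=\int_{[0,1]^d}P(x,x)dx$. Now integrate the identity $2^dP(2x,2x)=P(x,x)+Q_0(x,x)$ over the cube. This gives $2^dr'=r'+L$, so $r'=r$.

Let $u(x)=e^{i\zeta\cdot x}$ with $a(\zeta)=0$ and $|\operatorname{Im}\zeta|<\gamma$. By (2.1), $(\tilde\psi^l)^\sharp=a\,(\tilde\eta^l)^\sharp$, so $Q_ju=0$ for $j\ge0$. Hence $Pu=P^{(J)}u$ for all $J\ge0$, where $P^{(J)}=\sum_{j<J}Q_j$ has the kernel $2^{Jd}P(2^Jx,2^Jy)$.

As $J\to\infty$, $P^{(J)}u\to u$ locally in $L_2$. To see this, use strong convergence for the restriction of $u$ to a large ball and (A.1) for the remainder. Thus $Pu=u$.

Consequently, for any $\zeta$ with $|\operatorname{Im}\zeta|<\gamma$, the range of $P_\zeta$ contains all $e^{i(\zeta+2\pi k)\cdot x}$ with $a(\zeta+2\pi k)=0$. These functions are linearly independent, so $r\ge N(\gamma)$. ∎

PROOF OF THEOREM 2(a). By Young's inequality, the generators are bounded by $C\exp(C_db^{1-d}\beta^d-\beta|x|)$ for all $\beta>0$. Here $C_d$ denotes constants that depend only on $d$. Repeating the derivation of (A.1) with $\beta=|\operatorname{Im}\zeta|+2$ gives
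$$\|P_\zeta\|\le C\exp(C_db^{1-d}|\operatorname{Im}\zeta|^d).\tag{A.2}$$

For real $\zeta\notin2\pi\mathbb Z^d$, the operator $A$ is injective on $\mathcal H_\zeta$. So we can choose $f_i\in L_2([0,1]^d)$ and $h_j\in C_c^\infty(\mathbb R^d)$ such that
$$\Theta(\zeta)=\det\big(\langle P_\zeta f_i,Ah_j\rangle\big)_{i,j=1}^r$$
is not identically zero. Here $P_\zeta f_i$ is extended to $\mathbb R^d$ as an element of $\mathcal H_\zeta$. The function $\Theta$ is entire and periodic. It vanishes where $a=0$, because there $A$ has a nonzero kernel on the $r$-dimensional range of $P_\zeta$.

The polynomials $a(\cdot+2\pi k)$ are pairwise coprime. Indeed, every nonconstant factor of $a$ vanishes at $0$, while $a(2\pi k)\ne0$ for $k\ne0$. By avoiding the zeros of countably many resultants, choose $\zeta_0$ with $\Theta(\zeta_0)\ne0$ such that no two of the polynomials $t\mapsto a(\zeta_0+t\mathbf e+2\pi k)$ have a common root.

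Each of these polynomials has a root with $|t|\le C_A(|\zeta_0|+|k|)$. Hence, for large $\rho$, the function $\Theta(\zeta_0+t\mathbf e)$ has at least $c_A\rho^d$ zeros in $|t|\le\rho$. Jensen's formula on the disc of radius $2\rho$ and (A.2) give
$$c_A\rho^d\ln2\le C_d\,r\,b^{1-d}(2\rho)^d+o(\rho^d).$$
Letting $\rho\to\infty$ proves the assertion. ∎

PROOF OF THEOREMS 1(b) AND 2(b). Let $\mathcal R_*$ be the ring of periodic entire functions bounded by $C\exp(C|\operatorname{Im}\zeta|^d)$ for some $C$. For Theorem 1(b), let $\mathcal R$ be the ring of all periodic holomorphic functions on $\Omega=\{|\operatorname{Im}\zeta|<\gamma\}$. For Theorem 2(b), let $\mathcal R=\mathcal R_*$, $\gamma=\infty$ and $\Omega=\mathbb C^d$.

Write $h\equiv h'$ if $(h-h')/a$ is holomorphic on $\Omega$. We use the standard division inequality
$$a(\mathbf e)\rho^\kappa|h(\zeta)|\le\max_{|t|=\rho}|(ah)(\zeta+t\mathbf e)|.\tag{A.3}$$
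In particular, it shows that $\equiv$ is preserved under locally uniform limits. For smooth functions on $\mathbb R^d$, write $h\sim h'$ if $h-h'$ is $a$ times a smooth function near $0$.

Fix a real linear form $\ell$ with $|\ell(k)|\ge c|k|^{-d}$ for $k\in\mathbb Z^d\setminus\{0\}$. Almost every form has this property. Put
$$g=(1,\ell,\dots,\ell^{r-1})^T,$$
and let $e_1,\dots,e_r$ be the coordinate vectors of $\mathbb C^r$. The hypotheses $r\ge N(\gamma)$ and $\mathrm D_r$ enter only through the following lemma, which is proved later.

LEMMA 1. *(i) If $h$ is a polynomial times $e^{ix\cdot\zeta}$ with $x$ real, then $h\equiv Yg$ for some row $Y$ over $\mathcal R$.*

*(ii) There are finitely many rows $Z_i$ over $\mathcal R$ with $Z_ig\equiv0$ such that every smooth periodic row $Y$ with $Yg\sim0$ equals $\sum b_iZ_i$ for some smooth periodic functions $b_i$.*

*Step 1: Filter banks.* For a column $G$ and a row $F$ of length $r$, define a column and a row of length $2^dr=r+L$ by
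$$G^\uparrow(\zeta)=\big(e^{i\alpha\cdot\zeta/2}G(\zeta/2)\big)_\alpha,\qquad F^\uparrow(\zeta)=2^{-d}\big(e^{-i\alpha\cdot\zeta/2}F(\zeta/2)\big)_\alpha,$$
where $\alpha\in\{0,1\}^d$ and $\alpha=0$ comes first. Call $(F,G)$ dual if $\sum_k(GF)(\xi+2\pi k)=I$. For $F=\hat\phi$ and $G=\tilde\phi^\sharp$, this means that the integer translates of $\phi$ and $\tilde\phi$ are biorthogonal.

If $(F,G)$ is dual, then so is $(F^\uparrow M^{-1},MG^\uparrow)$ for every invertible periodic matrix $M$. We look for scaling functions and for wavelets $H=\hat\psi$, $\tilde H=\tilde\psi^\sharp$ that satisfy
$$\binom{G}{\tilde H}=MG^\uparrow,\qquad (F,H)=F^\uparrow M^{-1}.\tag{A.4}$$
The first $r$ components of these equations have the form
$$G(\zeta)=T(\zeta)G(\zeta/2),\qquad F(\zeta)=F(\zeta/2)S(\zeta).\tag{A.5}$$
The masks $T$ and $S$ are $4\pi\mathbb Z^d$-periodic. They depend only on the first $r$ rows of $M$ and the first $r$ columns of $M^{-1}$, respectively.

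Put $\bar g=\binom g0$. For blocks of sizes $r$ and $L$, write
$$\mathsf L(Y)=\begin{pmatrix}I&0\\Y&I\end{pmatrix},\qquad \mathsf U(V)=\begin{pmatrix}I&V\\0&I\end{pmatrix}.$$
The first block of $g^\uparrow$ is $Dg$, where $D=\operatorname{diag}(1,2^{-1},\dots,2^{1-r})$. By Lemma 1(i), the remaining part is congruent to $Y_0g$ for a matrix $Y_0$ over $\mathcal R$. Thus $M_0=\mathsf L(-Y_0)\operatorname{diag}(D^{-1},I)$ is invertible over $\mathcal R$ and satisfies $M_0g^\uparrow\equiv\bar g$. We shall keep this congruence while moving the matrix close to one that generates smooth functions.

*Step 2: A band-limited model.* Let $\mu\ge0$ be the Fourier transform of the tensor product Meyer scaling function (Meyer 1992). It is smooth, equals $1$ near $0$, is positive on $[-\pi,\pi]^d$, and is supported in $[-4\pi/3,4\pi/3]^d$. Also $\mu(2\xi)=m_0(\xi)\mu(\xi)$ with a periodic $m_0\ge0$.

Let $\omega$ be one of the corresponding wavelets. Take as $r$ generators the Meyer scaling function and $\omega_{j0}$, $0\le j\le r-2$. Their integer translates are orthonormal and span a space contained in its own dilate. The orthogonal complement of this space in the dilate is spanned by the integer translates of $L$ further elements of the Meyer wavelet basis. The transforms of these elements vanish near $0$.

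Denote the transforms of the $r$ generators by $F_*,G_*$, and their masks by $S_*,T_*$. Near $0$ we have $G_*=e_1$. The mask $S_*$ is the conjugate transpose of $T_*$. The only nonzero entries of $T_*(\xi)$ are $m_0(\xi/2)$ in position $(1,1)$ and entries of modulus at most $1$ in positions $(i+1,i)$. The entry $(2,1)$ vanishes at $0$.

Choose a smooth periodic lower triangular matrix $U$ with unit diagonal such that $U(0)=I$ and $Ue_1=g$ near $0$. Then $G_0=UG_*$ and $F_0=F_*U^{-1}$ form a dual pair. Together with the same $L$ wavelets, they satisfy (A.4) for a smooth periodic invertible matrix $M_1$. Near $0$ we have $G_0=g$, and therefore $M_1g^\uparrow=\bar g$ there.

*Step 3: Lifting.* We now join $M_0$ to the model by lifting steps in the sense of Sweldens (1996). Put $K=M_1M_0^{-1}$, so that $K\bar g\sim\bar g$. Let $(K_{11},K_{12})$ be its first block row.

There is a constant matrix $V_1$ such that $V_2=K_{12}+K_{11}V_1$ has rank $r$ at every real point. To see this, consider the map
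$$(\xi,v,V)\mapsto v(K_{12}(\xi)+K_{11}(\xi)V)\in\mathbb C^L,$$
where $v$ is a unit row in $\mathbb C^r$. At a zero we have $vK_{11}\ne0$, because $K$ is invertible. So the map is a submersion there. By parametric transversality, for almost every $V$ zero is a regular value of the resulting map of $(\xi,v)$. Since $d+2r-1<2L$, that map has no zeros.

Put $Y_1=V_2^*(V_2V_2^*)^{-1}(I-K_{11})$. Then $Y_1g\sim0$, and the matrix $K\,\mathsf U(V_1)\mathsf L(Y_1)\mathsf U(-V_2)$ has first block row $(I,0)$. It therefore equals $\operatorname{diag}(I,D')\mathsf L(Y_2)$ for smooth periodic $D'$ and $Y_2$. Each factor fixes $\bar g$ modulo $\sim$, so $Y_2g\sim0$. We obtain
$$M_2:=\operatorname{diag}(I,D')^{-1}M_1=\mathsf L(Y_2)\mathsf U(V_2)\mathsf L(-Y_1)\mathsf U(-V_1)M_0.$$
The matrix $M_2$ has the same masks as $M_1$, and the transforms of its wavelets also vanish near $0$.

Fix an integer $p>s+\kappa+d+3$, and let $\delta(\xi)=\operatorname{dist}(\xi,2\pi\mathbb Z^d)$. A smooth periodic function can be approximated by a trigonometric polynomial with error at most $\epsilon\delta^p$. Indeed, approximate it in $C^p$, make a small correction to match the derivatives of order less than $p$ at $0$, and use Taylor's formula.

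Apply this to the entries of $V_2$ and to the coefficients $b_i$ that Lemma 1(ii) gives for the rows of $Y_1$ and $Y_2$. For any $\epsilon>0$ we get a matrix $M$, invertible over $\mathcal R$, with
$$Mg^\uparrow\equiv\bar g,\qquad |M-M_2|+|M^{-1}-M_2^{-1}|\le\epsilon\delta^p\quad\text{on }\mathbb R^d.\tag{A.6}$$
From now on $S$ and $T$ are the masks of $M$.

*Step 4: The cascade.* The matrix $T(0)=T_*(0)$ is the direct sum of $1$ and a nilpotent matrix. It has norm $1$ in a suitable operator norm, and its high powers equal $e_1e_1^T$. Also $T(2^{-j}\zeta)-T(0)=O(2^{-j})$ locally uniformly.

It follows that the products $T(\zeta)\cdots T(2^{-j}\zeta)$ are locally bounded. Replacing all factors after the $i$th by $T(0)$ changes them by $O(2^{-i})$, so they converge locally uniformly on $\Omega$. Let $G$ be the limit applied to $e_1$, and define $F$ from $S$ in the same way. These functions are holomorphic and satisfy (A.5). Define $H$ and $\tilde H$ by (A.4).

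On $\mathbb R^d$, $G$ is the limit of the iterates $G_{j+1}(\xi)=T(\xi)G_j(\xi/2)$ started at $G_0$. Likewise $F$ is the limit of iterates $F_j$ started at $F_0$. By Step 1, every pair $(F_j,G_j)$ is dual.

To bound the iterates, introduce the weights
$$w_1(\xi)=\sum_k|\xi+2\pi k|^p\mu(\xi+2\pi k),\qquad w_{i+1}=2^p\sup w_i\quad(1\le i<r).$$
They satisfy $w_i\ge c\delta^p$, and $w_1=0$ on $2\pi\mathbb Z^d$. Keeping only $k\in2\mathbb Z^d$ in the sum gives $w_1(\xi)\ge2^pm_0(\xi/2)w_1(\xi/2)$. Therefore
$$\sum_{i'}|(T_*)_{ii'}(\xi)|\,w_{i'}(\xi/2)\le2^{-p}w_i(\xi).$$

By (A.6), the matrix $T'(\xi)=U(\xi)^{-1}T(\xi)U(\xi/2)$ differs from $T_*(\xi)$ by at most $C\epsilon\delta(\xi)^p$. For small $\epsilon$ it satisfies the last inequality with $2^{1-p}$ in place of $2^{-p}$. Induction on $j$ now gives, with $C$ independent of $j$,
$$|(U^{-1}G_j)_i(\xi)|\le C|\xi|^{1-p}w_i(\xi),\qquad|\xi|\ge1.\tag{A.7}$$
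Indeed, for $j=0$ this follows from the definition of the weights. For $1\le|\xi|<2$ it follows from boundedness of the products. For $|\xi|\ge2$ it follows from the inequality for $T'$ and the bound for $G_{j-1}(\xi/2)$.

The same argument gives (A.7) for the entries of $F_jU$. By dominated convergence $(F,G)$ is dual. Moreover, the first entry of $F$ equals $1$ at $0$ and vanishes at the other points of $2\pi\mathbb Z^d$.

Near $0$, the difference $\Gamma=G-G_0$ is continuous and satisfies $\Gamma(0)=0$ and $\Gamma(\xi)=T(\xi)\Gamma(\xi/2)+O(|\xi|^p)$. Iteration gives $\Gamma=O(|\xi|^p)$, and similarly $F-F_0=O(|\xi|^p)$. Together with (A.6), this yields
$$|H(\xi)|+|\tilde H(\xi)|=O(|\xi|^p),\qquad\xi\to0.\tag{A.8}$$

*Step 5: Division by $a$ and decay.* By (A.6), $T(\zeta)g(\zeta/2)\equiv g(\zeta)$. Since $a$ is homogeneous, all iterates started at $g$ are congruent to $g$. They converge to $G$, because $g(0)=e_1$. Thus $G\equiv g$, and then (A.4) and (A.6) give $\tilde H\equiv0$. We may therefore define
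$$\hat\eta=aH,\qquad\tilde\eta^\sharp=\tilde H/a.$$
These functions are holomorphic on $\Omega$, and (2.1) holds.

On a fixed tube $|\operatorname{Im}\zeta|\le\beta_1<\gamma$, iteration of (A.5) shows that $G$ grows at most polynomially. On $\mathbb R^d$ it is $O((1+|\xi|)^{1-p})$. Apply the two-constants theorem to $t\mapsto G(\xi+tv)$ on the half-disc $|t|\le\beta_1$, $\operatorname{Im}t\ge0$, where $v$ is a real unit vector. The harmonic measure of the arc tends to $0$ as $t\to0$. Hence
$$\mathcal B(y)=\sup_{|\operatorname{Im}\zeta|\le y}(1+|\zeta|)^{p-2}|G(\zeta)|$$
is finite for small $y>0$. By (A.5),
$$\mathcal B(y)\le2^p\,\mathcal B(y/2)\sup_{|\operatorname{Im}\zeta|\le y}|T(\zeta)|.$$
So $\mathcal B(y)$ is finite for all $y<\gamma$. If $\mathcal R=\mathcal R_*$, iteration gives $\mathcal B(y)\le C\exp(Cy^d)$.

Bounds of the same form hold for $F$, $H$ and $\tilde H$, and by (A.3) for $\tilde H/a$. They hold for $aH$ with $p$ replaced by $p-\kappa$.

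Shifting the contour in the Fourier inversion formula bounds all generators and scaling functions, with their derivatives up to order $s+1$, by $C_ye^{-y|x|}$ for every $y<\gamma$. If $\mathcal R=\mathcal R_*$, then $C_y\le C\exp(Cy^d)$. In that case the choice $y=c|x|^{1/(d-1)}$ with small $c$ gives the decay in Theorem 2(b). The required moments vanish by (A.8).

*Step 6: The bases.* All four families consist of exponentially decaying $C^1$ functions with exponentially decaying gradients and zero means. By the vaguelette lemma (Meyer and Coifman 1997), each of the four systems satisfies Bessel's inequality up to a constant.

Duality of $(F,G)$ and (A.4) show that $\{\psi^l_{jk}\}$ and $\{\tilde\psi^l_{jk}\}$ are biorthogonal. They also show that $P^{(j+1)}=P^{(j)}+Q_j$, where $P^{(j)}$ is now the projection defined by the scaling functions of level $j$.

The kernel of $P^{(0)}$ decays exponentially. It reproduces constants, by $G(0)=e_1$, the values of $F$ on $2\pi\mathbb Z^d$, and Poisson summation. Hence $P^{(j)}$ tends strongly to $I$ as $j\to\infty$ and to $0$ as $j\to-\infty$. Thus $\sum_jQ_j=I$. Biorthogonal Bessel systems with this property are Riesz bases.

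By (2.1), $\{\eta^l_{jk}\}$ and $\{\tilde\eta^l_{jk}\}$ are biorthogonal as well. If $\hat u,\hat v\in C_c^\infty(\mathbb R^d\setminus\{0\})$, then
$$\sum\langle u,\tilde\eta^l_{jk}\rangle\langle\eta^l_{jk},v\rangle=\sum\langle A^{-1}u,\tilde\psi^l_{jk}\rangle\langle\psi^l_{jk},Av\rangle=\langle u,v\rangle.$$
Such functions are dense in $L_2$, so these two systems are also Riesz bases. It remains to prove Lemma 1.

PROOF OF LEMMA 1. For a function $h$, write $h_k=h(\zeta+2\pi k)$. Put $R=2+|\operatorname{Im}\zeta|$. We need a regularized version of the product $\prod_ka_k$, which is constructed after this proof.

LEMMA 2. *There is a periodic entire function $X$ with the following properties. For each finite $I\subset\mathbb Z^d$, the function $X_I=X/\prod_{k\in I}a_k$ is entire, and it vanishes only where $a_k=0$ for some $k\notin I$. Uniformly over $|I|\le r$, we have $|X_I(\zeta)|\le e^{CR^d}$. Under $\mathrm D_r$, we also have $|X_I(\zeta)|\ge e^{-CR^d}$ for $I=\{k:|a_k|<R^{-B}\}$.*

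Let $v(\zeta)=e^{-\zeta\cdot\zeta}$ and $v_I=\prod_{k\in I}v_k$. Define
$$D_j=\sum_{|I|=j}v_IX_I,\qquad0\le j\le r.$$
Since $|v_k|=\exp(|\operatorname{Im}\zeta|^2-|\operatorname{Re}\zeta+2\pi k|^2)$ and $d\ge2$, these functions belong to $\mathcal R_*$.

Let $h$ be as in part (i). Let $\pi_I(t)$ be the polynomial of degree less than $|I|$ with $\pi_I(\ell_k)=h_k$ for $k\in I$, and put $\pi_\emptyset=0$. The denominators in Lagrange's formula are the constants $2\pi\ell(k-k')$. By the choice of $\ell$, the coefficients of $\pi_I$ are entire functions bounded by $e^{CR}\prod_{k\in I}(1+|\zeta+2\pi k|)^C$. Hence the coefficients of the polynomial $\sum_{|I|=j}v_IX_I\pi_I(t)$ belong to $\mathcal R_*$.

If $0\in I$, then $\pi_I(\ell)=h$. If $0\notin I$, then $X_I\equiv0$. Therefore
$$D_jh\equiv\sum_{|I|=j}v_IX_I\pi_I(\ell),\tag{A.9}$$
and the right side is a combination of $1,\ell,\dots,\ell^{j-1}$ over $\mathcal R_*$. Part (i) follows once we show that $D_0,\dots,D_r$ generate the unit ideal of $\mathcal R$.

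The ratio $D_j/X$ is the coefficient of $\tau^j$ in $\prod_k(1+\tau v_k/a_k)$. For $|I|\le r$, divide this product by its factors with $k\notin I$, and compare the coefficients of $\tau^{|I|}$. This gives
$$|v_IX_I|\le\sum_{j=0}^{|I|}|D_j|\Lambda^{|I|-j},\qquad\Lambda=\sum_{k\notin I}|v_k/a_k|.\tag{A.10}$$
By continuity, (A.10) holds wherever $a_k\ne0$ for all $k\notin I$.

For Theorem 1(b), take $I=\{k:a_k=0\}$. On $\Omega$ this set has at most $r$ elements, so (A.10) shows that the $D_j$ have no common zero. In the variables $z_l=e^{i\zeta_l}$, the set $\Omega$ becomes a logarithmically convex Reinhardt domain in $(\mathbb C\setminus\{0\})^d$, which is a domain of holomorphy. On such a domain, finitely many holomorphic functions without a common zero generate the unit ideal (Cartan's theorem; see Hörmander 1990).

For Theorem 2(b), take $I=\{k:|a_k|<R^{-B}\}$. Then $\Lambda\le e^{CR^2}$. Ellipticity gives $|\zeta+2\pi k|\le CR$ for $k\in I$, so $|v_I|\ge e^{-CR^2}$. By (A.10) and Lemma 2,
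$$\sum_j|D_j|\ge e^{-CR^d}.$$

We now use the following theorem of Hörmander (1967). Let $\varrho\ge0$ be plurisubharmonic on an open set $O\subset\mathbb C^d$, and suppose that the ring of holomorphic functions bounded by $Ce^{C\varrho}$ contains the polynomials. Suppose also that, for some constants $K_1,\dots,K_4$, the conditions $z\in O$ and $|z'-z|\le e^{-K_1\varrho(z)-K_2}$ imply $z'\in O$ and $\varrho(z')\le K_3\varrho(z)+K_4$. Then finitely many elements generate this ring whenever the sum of their moduli is at least $ce^{-C\varrho}$.

These conditions hold for $O=(\mathbb C\setminus\{0\})^d$ and $\varrho(z)=\sum_l|\ln|z_l||^d$, with $K_1=1$ and $K_2=2$. The corresponding ring is $\mathcal R_*$. This proves (i).

For (ii), use (A.9) with $j=1$ to find $y_i\in\mathcal R_*$ with $D_1\ell^{i-1}\equiv y_i$. Take the rows
$$Xe_i^T\quad(1\le i\le r),\qquad D_1e_i^T-y_ie_1^T\quad(2\le i\le r).$$
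Each of them annihilates $g$ modulo $a$. At real points outside $2\pi\mathbb Z^d$ we have $X\ne0$, so the first group spans all rows.

Near $0$ we have $D_1\ne0$ and $X/a\ne0$. Subtracting smooth multiples of the second group reduces $Y$ to a row $ye_1^T$ with $y\sim0$. This row is a smooth multiple of $Xe_1^T$. A partition of unity completes the proof of Lemma 1.

PROOF OF LEMMA 2. We use the heat kernel regularization of a determinant, as in Ray and Singer (1971). The function
$$\mathcal E(u)=\exp\Big(-\int_u^\infty e^{-t}\,\frac{dt}t\Big),\qquad\operatorname{Re}u>0,$$
satisfies $u\mathcal E'/\mathcal E=e^{-u}$. It therefore extends to an entire function whose only zero is a simple one at $0$. Also $|\ln\mathcal E(u)|\le e^{-\operatorname{Re}u}$ when $\operatorname{Re}u\ge1$.

Let $K_t$ be the function with Fourier transform $e^{-ta}$. Scaling and a contour shift give
$$|K_t(x)|\le Ct^{-d/\kappa}\exp(-2t^{-1/\kappa}|x|).$$
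For $t\le R^{-\kappa}$, Poisson summation gives
$$\sigma_t(\zeta):=\sum_ke^{-ta_k}-K_t(0)=\sum_{k\ne0}K_t(k)e^{-ik\cdot\zeta}=O\big(t^{-d/\kappa}e^{-t^{-1/\kappa}}\big).$$
For any $t>0$, define
$$X(\zeta)=\prod_k\mathcal E(ta_k)\,\exp\Big(-\int_0^t\sigma_u(\zeta)\frac{du}u+\int_t^\infty K_u(0)\frac{du}u\Big).$$
This function is entire and periodic, and it has the required zeros. Its logarithmic derivative in $t$ vanishes, so it does not depend on $t$.

To estimate it, take $t=R^{-\kappa}$ and put $u_k=a((\zeta+2\pi k)/R)$. The last exponential is then $e^{O(R^d)}$. Ellipticity gives
$$\operatorname{Re}u_k\ge c\,|\operatorname{Re}\zeta+2\pi k|^\kappa R^{-\kappa}-C.$$
So for a large constant $C_0$, the sum of $|\ln\mathcal E(u_k)|$ over $|\operatorname{Re}\zeta+2\pi k|>C_0R$ is $O(R^d)$. For the remaining $O(R^d)$ indices, $|u_k|\le C$ and $c|u_k|\le|\mathcal E(u_k)|\le C|u_k|$. This proves the upper bound.

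For the lower bound it suffices to show that $\sum\ln^+(1/|u_k|)=O(R^d)$, where the sum is over those remaining indices that are not in $I$. They lie on $O(R^{d-1})$ lines parallel to $\mathbf e$, with $O(R)$ of them on each line. On such a line,
$$u_k=a(2\pi\mathbf e)\prod_{j=1}^\kappa\frac{k_1-t_j}R$$
for some complex numbers $t_j$.

The points with $|k_1-t_j|\ge1$ for all $j$ contribute $O(R)$, because $\sum_{1\le i\le R}\ln(R/i)=O(R)$. There are at most $2\kappa$ other points on the line. Each of them contributes $O(\ln R)$, since $|u_k|\ge R^{-B-\kappa}$ outside $I$. Summing over the lines proves Lemma 2, and with it Theorems 1 and 2. ∎

PROOF OF COROLLARY 1. For $\operatorname{Im}\zeta\ne0$, the real solutions $k$ of $a(\zeta+2\pi k)=0$ form a sphere with center $-\operatorname{Re}\zeta/(2\pi)$ and radius $|\operatorname{Im}\zeta|/(2\pi)$ in a hyperplane orthogonal to $\operatorname{Im}\zeta$. Every $(d-2)$-dimensional sphere arises in this way. For real $\zeta$ there is at most one solution.

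The smallest sphere through two lattice points has radius $1/2$, which gives the threshold $\pi$. For $d\ge3$ the count is unbounded, because the circle $k_1^2+k_2^2=5^j$ contains $4(j+1)$ lattice points. Theorem 1 completes the proof. ∎

PROOF OF COROLLARY 2. By ellipticity, each linear factor $\lambda$ of $a$ maps $2\pi\mathbb Z^2$ bijectively onto a lattice in $\mathbb C$. So for small $c$, at most one $k$ satisfies $|\lambda(\zeta+2\pi k)|<c$. Outside at most $q$ indices, $|a_k|$ is therefore bounded below by a positive constant. This gives $\mathrm D_q$, and Theorem 2(b) applies. ∎

PROOF OF COROLLARY 3. We have
$$a_k=a(\zeta)+4\pi k\cdot\Sigma\zeta+4\pi^2k\cdot\Sigma k.\tag{A.11}$$
Require $a_k=a(\zeta)$ for $d-1$ linearly independent lattice vectors $k$. This defines a complex line with a real direction. On that line $a$ is a polynomial of degree two, so it has a root. Hence $N(\infty)\ge d$.

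By the Borel–Cantelli lemma, almost every $\Sigma$ satisfies $|\operatorname{tr}\Sigma W|\ge c|W|^{-C}$ for all nonzero symmetric integer matrices $W$. We show that $\mathrm D_d$ holds for such $\Sigma$. Suppose that $d+1$ distinct points $k_i$ satisfy $|a_{k_i}|<R^{-B}$. After a translation, one of them is $0$ and all of them are $O(R)$.

First suppose that they are affinely independent. The imaginary part of (A.11) and Cramer's rule give $|\operatorname{Im}\zeta|\le R^{C-B}$. For large $B$, the real parts of the $a_{k_i}$ then force every $\operatorname{Re}\zeta+2\pi k_i$ to have length less than $1$. This is impossible.

Otherwise, take a minimal affine dependence $\sum c_i=0$, $\sum c_ik_i=0$, with nonzero integers $c_i=O(R^d)$. Number its points $k_1,k_2,\dots$. By minimality, there is an affine function that equals $1$ at $k_1$ and vanishes at $k_3,k_4,\dots$. Multiply it by an affine function that equals $1$ at $k_1$ and $0$ at $k_2$. The result is a quadratic polynomial not annihilated by the dependence. Therefore $W=\sum c_ik_ik_i^T\ne0$. By (A.11),
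$$R^{-C}\le4\pi^2|\operatorname{tr}\Sigma W|=\Big|\sum c_ia_{k_i}\Big|\le R^{C-B},$$
which is impossible for large $B$. Theorems 1(a) and 2(b) complete the proof. ∎

PROOF OF THEOREM 3. The vaguelette lemma also holds for the periodized systems. Hence the real and imaginary parts of the errors in the empirical coefficients have covariance at most $v_0n^{-1}I$ for some constant $v_0$. Put $\varepsilon_T=|\tilde\theta_T-\theta_T|$ and $\tau^2=c_*L_n/n$. Then $n\varepsilon_T^2/v_0$ is stochastically dominated by $\chi^2_{2L_n}$.

If $c_*\ge2v_0$, then $V_T\le\tau^2$, and (5.1) gives $|\hat\theta_T-\theta_T|\le\tau+\varepsilon_T$. If both $|\theta_T|$ and $\varepsilon_T$ are at most $\tau/2$, then $\hat\theta_T=0$. For large $c_*$, the exponential tail bound for $\chi^2_{2L_n}$ therefore yields
$$E|\hat\theta_T-\theta_T|^2\le C\min(|\theta_T|^2,L_n/n)+Cn^{-d-2\kappa-1}.$$

Let $\nu=0$ for estimating $f$ and $\nu=\kappa$ for estimating $Af$. Let $\theta_j$ be the vector of all coefficients of level $j$. By (2.2) and the Bessel bounds, the risk is at most a constant times
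$$\frac1n+\sum_{j=0}^J2^{2j\nu}\sum_{T\text{ in level }j}\min(|\theta_T|^2,L_n/n)+\sum_{j>J}2^{2j\nu}|\theta_j|^2.\tag{A.12}$$
This expression is subadditive in $f$ up to a factor $2$, so $f_1$ and $f_2$ can be treated separately.

For $f_1$, the vanishing moments give $|\theta_j|^2\le C2^{-2j\alpha}$. The inner sum in (A.12) is then at most $C\min(2^{-2j\alpha},(2^{jd}+L_n)/n)$. Splitting the levels at $2^j\asymp n^{1/(2\alpha+d)}$ gives the bound $Cn^{-2(\alpha-\nu)/(2\alpha+d)}$.

For $f_2$, write $Af_2=\sum c_i\delta_{x_i}$. By (2.2),
$$|\theta^l_{jk}|\le C2^{-j(\kappa-d/2)}\sum_i|c_i|\sum_{k'\in\mathbb Z^d}\exp\big(-b|2^j(x_i+k')-k|^{d/(d-1)}\big).$$
On each level, all but $Cm\ln^{d-1}n$ coefficients have total energy at most $n^{-2}$. Thus the levels $j\le J$ contribute at most $Cmn^{-1}\ln^{d+1}n$ to (A.12) with $\nu=0$. Also $|\theta_j|^2\le C2^{-j(2\kappa-d)}\le C2^{-j}$, so the remaining levels contribute $O(1/n)$. Theorem 3 is proved. ∎
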